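# Weighted Multilevel Estimation for Time-Changed SDEs on Dyadic Grids: A Rational–Irrational Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian estimation for an SDE time-changed by an inverse $\alpha$-stable subordinator. We ask how cheap the multilevel estimator of Zhao and Jasra, which uses Euler schemes on dyadic grids in physical time, can be made by weighting its levels. We assume one observation and independent sampling at cost $2^l$ per draw at level $l$. Errors are worst-case over a class of Gevrey-smooth models whose flow derivatives grow polynomially in time. Without weights, the least cost of a mean square error $\epsilon^2$ is of order $\epsilon^{-1-1/\alpha}$. With the best model-independent weights it is $\epsilon^{-2}2^{(1-\alpha+o(1))J}$. Here, with $\Lambda=\log_2(1/\epsilon)$, one has $J=(2q\Lambda)^{1/2}$ if $\alpha=p/q$ in lowest terms, and $J=(9\Lambda^2/(8\alpha))^{1/3}$ if $\alpha$ is irrational and not a Liouville number. For no $\alpha\in(0,1)$ can weighting reduce the overhead to a power of $\Lambda$. We prove this by expanding the bias to all orders, with exponents $i\alpha+k$, and showing that efficient weights must nearly cancel each low-order exponent.

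## 1 Introduction

A diffusion run on the inverse of an $\alpha$-stable subordinator alternates between motion and long rests. This is a standard model of sub-diffusion in physics [10] and finance [9]. Its transition law is rarely available, so inference requires time discretization. One can take deterministic steps in the operational time of the diffusion, as in [5], or in physical time. In the second case the Euler scheme has strong order $\alpha/2$ instead of $1/2$; see [1, 14] for upper and lower bounds.

This article concerns the cost of posterior expectations computed on physical-time grids. Zhao and Jasra [13] adapt the multilevel method of [3, 4] to such grids, with steps $\Delta_l=2^{-l}$. They state a cost of $\mathcal O(\epsilon^{-2}\log(\epsilon)^2)$ for a mean square error (MSE) of $\mathcal O(\epsilon^2)$. Their proof uses a mean square coupling error of order $\Delta_l$, quoted from the operational-time analysis in [5]. For the stable clock the order is $\Delta_l^\alpha$, so the variance of a level decays more slowly than its cost grows.

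The established remedy in this regime is to weight the levels so that they also cancel bias. Suppose the level variance is $\mathcal O(\Delta^\beta)$ with $\beta<1$, and the bias expands in the powers $\Delta^{\rho},\Delta^{2\rho},\dots$ with controlled coefficients. Lemaire and Pagès [7] then obtain the cost $\mathcal O(\epsilon^{-2}2^{(1-\beta)\sqrt{2\Lambda/\rho}})$, where $\Lambda=\log_2(1/\epsilon)$. Schaden and Ullmann [11] treat finitely many general exponents. Both works give upper bounds under an assumed expansion. We know of no all-order expansion for the scheme of [13], and of no matching lower bound over all weights for a class of SDEs.

We make three contributions, in the setting of Sections 2 and 3: one observation, independent sampling, and a class of smooth models with polynomially growing flow derivatives.

1. We expand the bias to all orders, with explicit control of the remainder. The exponents are $i\alpha+k$, with integers $i\ge1$ and $k\ge0$.
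2. We show that the unweighted estimator has worst-case cost of exact order $\epsilon^{-1-1/\alpha}$.
3. We determine the optimal cost over all weights and sample sizes, including the constant in the exponent, for every $\alpha$ that is not a Liouville number. The overhead relative to $\epsilon^{-2}$ is exponential in $\Lambda^{1/2}$ for rational $\alpha$ and in $\Lambda^{2/3}$ for irrational $\alpha$.

The dichotomy arises because the numbers $i\alpha+k$ coincide in large groups when $\alpha$ is rational, so that one extra level cancels many terms. Given the expansion, our upper bound uses the Richardson weights of [7, 11]. The expansion combines the telescoping argument of Talay and Tubaro [12] with a contour method familiar from convolution quadrature [8]. Mixed integer and fractional exponents are also known in extrapolation for fractional differential equations [2]. The main work is the lower bound, which must exclude any cheaper cancellation, including one that exploits coarse levels where the expansion is uninformative.

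Section 2 describes the models and Section 3 the estimators. Section 4 states the results and their scope. The proofs are in Appendix A.

## 2 Problem formulation

### 2.1 Model

Fix $\alpha\in(0,1)$ and $d\ge3$. Let $D$ be the subordinator with $\mathbb E[e^{-\lambda D_v}]=e^{-v\lambda^\alpha}$, and let $L_t=\inf\{v:D_v>t\}$. With $B$ an independent $d$-dimensional Brownian motion and $\theta\in\Theta\subset\mathbb R^{d_\theta}$, consider
$$
dX_t=a_\theta(X_t)\,dL_t+\sigma(X_t)\,dB_{L_t},\qquad X_0=x_0\in\mathbb R^d .
$$
Let $\Xi_{u,v}$ be the stochastic flow of the ordinary SDE with coefficients $(a_\theta,\sigma)$. Then $X_t=\Xi_{0,L_t}(x_0)$; see [6]. One observation is made at time $1$, and $G_\theta(x)$ is its likelihood given $X_1=x$.

Write $\|g\|_m=\max_{|\beta|\le m}\sup|\partial^\beta g|$. For a constant $A$ we assume the following, for all $\theta$.

**(A1)** $G_\theta\ge1/A$, and $\|a_\theta\|_m,\|\sigma\|_m,\|G_\theta\|_m\le(Am)^{Am}$ for every $m\ge1$.

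**(A2)** For all $x\in\mathbb R^d$, $v\ge0$, $p\ge1$ and $|\beta|=m\ge1$,
$$
\mathbb E\big[|\partial^\beta\Xi_{0,v}(x)|^p\big]^{1/p}\le\{Amp(1+v)\}^{Am}.
$$

Assumption (A1) is a Gevrey condition. Assumption (A2) excludes exponential growth in time of the derivatives of the flow. No ellipticity is required.

### 2.2 Bayesian Parameter Estimation

Let $\theta$ have prior $\overline\pi$, independently of $(B,D)$, and let $\varphi:\Theta\to[-1,1]$. The target is
$$
\pi(\varphi)=\frac{\mathbb E[\varphi(\theta)G_\theta(X_1)]}{\mathbb E[G_\theta(X_1)]}.
$$
Let $\mathcal M$ be the class of all models $(\Theta,\overline\pi,\varphi,x_0,a,\sigma,G)$ that are measurable in $\theta$ and satisfy (A1–2). Throughout, $A$ is any fixed constant large enough for $\mathcal M$ to contain the explicit examples in Appendix A.

## 3 Methodology

### 3.1 Time Discretization

At level $l\ge0$ put $n=2^l$, $\tau_k=L_{k/n}$ and $h_k=\tau_k-\tau_{k-1}$. The explicit Euler scheme is
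$$
\bar X_k=\bar X_{k-1}+a_\theta(\bar X_{k-1})h_k+\sigma(\bar X_{k-1})(B_{\tau_k}-B_{\tau_{k-1}}),\qquad \bar X_0=x_0 .
$$
Write $X^l=\bar X_n$, and define $\pi^l(\varphi)$ by replacing $X_1$ with $X^l$. Two levels are coupled by using the same $(\theta,B,L)$.

### 3.2 Bayesian Estimation

For $l\ge1$, let $\check\pi^l$ be the law of $(\theta,X^l,X^{l-1})$ reweighted in proportion to $G_\theta(X^l)+G_\theta(X^{l-1})$. Put
$$
\mathcal G=\frac{G_\theta(X^l)}{G_\theta(X^l)+G_\theta(X^{l-1})}.
$$
From $N_l\ge2$ independent draws from $\check\pi^l$, form
$$
\widehat Y_l=\frac{\sum_j\varphi(\theta_j)\mathcal G_j}{\sum_j\mathcal G_j}-\frac{\sum_j\varphi(\theta_j)(1-\mathcal G_j)}{\sum_j(1-\mathcal G_j)} .
$$
Let $\widehat Y_0$ be the average of $\varphi$ over $N_0$ independent draws from $\pi^0$. Samples for different $l$ are independent. A *weighted estimator* and its cost are
$$
\widehat\pi=\sum_{l=0}^{\bar l}W_l\widehat Y_l,\qquad \mathrm{Cost}=\sum_{l:\,W_l\ne0}N_l2^l ,
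$$
where $W_0=1$, $W_{\bar l}\neq0$, and the weights are otherwise arbitrary real numbers. The choice $W_l\equiv1$ is the estimator of [13], with Markov kernels that sample their targets exactly. The cost measure is also that of [13].

Let $\mathsf C(\epsilon)$ be the least cost over deterministic choices of $(\bar l,W,N)$ such that
$$
\sup_{\mathcal M}\mathbb E\big[(\widehat\pi-\pi(\varphi))^2\big]\le\epsilon^2 .
$$
These choices may depend on $(\epsilon,\alpha,d,A)$. Let $\mathsf C_1(\epsilon)$ be the same quantity under the restriction $W_l\equiv1$.

## 4 Theoretical Results

Recall that $\Lambda=\log_2(1/\epsilon)$. An irrational $\alpha$ is *non-Liouville* if $|q\alpha-p|\ge c_0q^{-\nu}$ for some $c_0,\nu>0$ and all integers $p$ and $q\ge1$. Almost every $\alpha$ has this property. Constants $c,C>0$ depend only on $(\alpha,d,A)$ and may change from line to line.

**Theorem 4.1.** *For the class $\mathcal M$ and the estimators of Section 3.2, the following hold as $\epsilon\to0$.*

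1. *If $\alpha=p/q$ in lowest terms, then*
$$\log_2\{\epsilon^2\mathsf C(\epsilon)\}\sim(1-\alpha)(2q\Lambda)^{1/2}.$$
2. *If $\alpha$ is irrational and non-Liouville, then*
$$\log_2\{\epsilon^2\mathsf C(\epsilon)\}\sim(1-\alpha)\Big(\frac{9\Lambda^2}{8\alpha}\Big)^{1/3}.$$
3. *If $\alpha$ is a Liouville number, the upper bound in part 2 still holds, and*
$$\log_2\{\epsilon^2\mathsf C(\epsilon)\}\ge(1-\alpha-o(1))(2\Lambda/\alpha)^{1/2}.$$

**Theorem 4.2.** *In the same setting, $c\,\epsilon^{-1-1/\alpha}\le\mathsf C_1(\epsilon)\le C\epsilon^{-1-1/\alpha}$ for all sufficiently small $\epsilon$.*

The upper bounds rest on the next result. Put
$$
\mathsf S=\{i\alpha+k:\ i,k\in\mathbb Z,\ i\ge1,\ k\ge0\}.
$$

**Theorem 4.3.** *For every model in $\mathcal M$ there are real numbers $(c_\gamma)_{\gamma\in\mathsf S}$ such that, for all $x\ge1$ and $l\ge0$,*
$$
\Big|\pi^l(\varphi)-\pi(\varphi)-\sum_{\gamma\in\mathsf S,\ \gamma<x}c_\gamma2^{-l\gamma}\Big|\le(Cx)^{Cx}2^{-lx},\qquad\sum_{\gamma<x}|c_\gamma|\le(Cx)^{Cx}.
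$$

Thus weighting always reduces the cost to $\epsilon^{-2-o(1)}$, and never to $\epsilon^{-2}$ times a power of $\log(1/\epsilon)$. For $\alpha=3/4$, the index used in the experiments of [13], the worst-case costs are of order $\epsilon^{-7/3}$ without weights and $\epsilon^{-2}2^{(1+o(1))\sqrt{\Lambda/2}}$ with them. Part 1 of Theorem 4.1 shows that the constant in the exponent of [7], with $\rho=1/q$ and $\beta=\alpha$, is optimal here.

Lemma A.2(ii) below gives a single smooth model with no discretization bias whose level variances are at least $c\Delta_l^\alpha/N_l$. The MSE bound of [13, Theorem 4.1], in which these terms are of order $\Delta_l/N_l$, therefore fails for that model.

The lower bounds persist for any larger class of models. They also persist for any number of observations, since one can append observations with constant likelihood. They concern the dyadic physical-time hierarchy at cost $2^l$ per draw. We make no claim about operational-time grids, non-dyadic grids, or implementations that skip the steps on which $L$ is constant.

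## Appendix A: Proofs of the Main Results

### A.1 The Clock and the Level Estimators

Write $\omega_\beta(s)=s^{\beta-1}/\Gamma(\beta)$. Write $s\sim t$ if $s<t$ and both lie in one cell of the grid of mesh $1/n$. For integers $r,i\ge1$ and $r'\ge0$ put
$$
V_n(r,i,r')=\sum_{k=1}^n\iint_{\tau_{k-1}<v<v'<\tau_k}\frac{v^{r-1}}{(r-1)!}\frac{(v'-v)^{i-1}}{(i-1)!}\frac{(L_1-v')^{r'}}{r'!}\,dv\,dv' .
$$

**Lemma A.1.** *The variable $L_1$ has all exponential moments, and*
$$
\mathbb E[V_n(r,i,r')]=\iint_{[0,1]^2,\ s\sim t}\omega_{r\alpha}(s)\,\omega_{i\alpha}(t-s)\,\omega_{r'\alpha+1}(1-t)\,ds\,dt. \tag{A.1}
$$
*For $\kappa>0$ and integers $p\ge1$,*
$$
\mathbb E\Big[e^{\kappa L_1}\sum_kh_k^2\Big]\le C_\kappa n^{-\alpha},\qquad \mathbb E\big[\max_kh_k^p\big]\le2\,p!\,n^{1-p\alpha}. \tag{A.2}
$$
*For $l\ge1$,*
$$
\mathbb E\Big[e^{-2L_1}\sum_{k\le n/2}h_{2k-1}h_{2k}\Big]\ge c\,n^{-\alpha}. \tag{A.3}
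$$

*Proof.* This is a standard renewal computation. Let $p_v$ be the density of $D_v$. Laplace transforms give
$$
\int_0^\infty\frac{v^{i-1}}{(i-1)!}p_v(s)\,dv=\omega_{i\alpha}(s),\qquad \frac{\mathbb E[L_t^r]}{r!}=\omega_{r\alpha+1}(t).
$$
The second formula gives the exponential moments. For almost every $v$, we have $v\in(\tau_{k-1},\tau_k)$ exactly when $D_v$ lies in the $k$th cell. Given the past up to $v'$ and $D_{v'}=t<1$, the variable $L_1-v'$ is a copy of $L_{1-t}$. Independence of the increments of $D$ now gives (A.1).

Expanding the exponential yields
$$
e^{\kappa L_1}\sum_kh_k^2=2\sum_{r,i,r'}\kappa^{r+i+r'-2}V_n(r,i,r').
$$
By (A.1), $\mathbb E[V_n]\le n^{-i\alpha}/\{\Gamma(1+r\alpha)\Gamma(1+i\alpha)\Gamma(1+r'\alpha)\}$, which proves the first bound in (A.2). The second holds because $h_k$ is stochastically smaller than $L_{1/n}$, by the strong Markov property of $D$.

Let $H=\sum h_{2k-1}h_{2k}$. The computation behind (A.1), applied to adjacent cells, gives $\mathbb E[H]\ge(2n)^{-1}\omega_\alpha(1)\omega_\alpha(2/n)=cn^{-\alpha}$. By (A.2), $\mathbb E[L_1H]\le Cn^{-\alpha}$. Jensen's inequality gives $\mathbb E[He^{-2L_1}]\ge\mathbb E[H]\exp(-2\mathbb E[L_1H]/\mathbb E[H])$, and (A.3) follows. ∎

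All our examples have the following form. The prior is uniform on $\{1/2\le|\theta|\le1\}$, $\varphi(\theta)=\theta$, $x_0=0$, and the drift does not depend on $\theta$. The likelihood is $G_\theta=(1+\theta f)/2$ with $|f|\le1/2$, which corresponds to a Bernoulli observation. Then
$$
\pi^l(\varphi)=\tfrac7{12}\mathbb E[f(X^l)],\qquad\pi(\varphi)=\tfrac7{12}\mathbb E[f(X_1)]. \tag{A.4}
$$

**Lemma A.2.** *Put $Y_l=\pi^l(\varphi)-\pi^{l-1}(\varphi)$, with $\pi^{-1}(\varphi)=0$.*

*(i) For every model in $\mathcal M$ and every $l$, $\mathbb E[(\widehat Y_l-Y_l)^2]\le C2^{-\alpha l}/N_l$ and $|\mathbb E[\widehat Y_l]-Y_l|\le C/N_l$.*

*(ii) One model in $\mathcal M$ has $\pi(\varphi)=\pi^l(\varphi)=\mathbb E[\widehat Y_l]=0$ and $\mathbb E[\widehat Y_l^2]\ge c2^{-\alpha l}/N_l$ for all $l$.*

*(iii) One model in $\mathcal M$ has $|\pi^l(\varphi)-\pi(\varphi)|\ge c2^{-\alpha l}$ for all $l$.*

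*Proof.* (i) The case $l=0$ is immediate. For $l\ge1$ put $\delta=\mathcal G-1/2$, so that $|\delta|\le1/2-c$. With bars denoting sample means,
$$
\widehat Y_l=\frac{\overline{\varphi\delta}-\bar\varphi\,\bar\delta}{1/4-\bar\delta^2}. \tag{A.5}
$$
Replacing the means by $\check\pi^l$-expectations gives $Y_l$. A second-order Taylor expansion proves the bias bound.

The derivatives of (A.5) in $\overline{\varphi\delta}$ and $\bar\delta$ are bounded, and the derivative in $\bar\varphi$ is at most $C|\bar\delta|$. Changing these three arguments in turn bounds the MSE by
$$
C\check\pi^l(\delta^2)/N_l\le C\,\mathbb E[|X^l-X^{l-1}|^2]/N_l.
$$
Conditionally on $L$, Itô's formula and Gronwall's lemma give the usual Euler estimate $\mathbb E[|X^l-X_1|^2\mid L]\le Ce^{CL_1}\sum h_k^2$. Now apply (A.2).

(ii) Take $f(x)=\frac12\sin x_2$ and the diffusion
$$
dx_1=dB^1,\qquad dx_2=\cos x_1\,dB^2+\sin x_1\,dB^3,
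$$
with the other coordinates constant. The second component of its flow is $x_2+U\cos x_1+U'\sin x_1$, where $U,U'$ are $\mathcal N(0,v)$ variables that do not depend on $x$. Hence (A1–2) hold. Both quantities in (A.4) vanish by symmetry.

Changing the sign of $(\theta,B^2,B^3)$ preserves the likelihood at every level. This settles $l=0$. For $l\ge1$ it shows that, under $\check\pi^l$, the sign of $\theta$ is uniform and independent of $(|\theta|,\delta)$. Also $\check\pi^l(\delta)=0$. By (A.5), $\mathbb E[\widehat Y_l]=0$ and
$$
\mathbb E[\widehat Y_l^2]\ge\frac4{N_l^2}\,\mathbb E\Big[\sum_j(\delta_j-\bar\delta)^2\Big]\ge\frac{2\check\pi^l(\delta^2)}{N_l}\ge\frac c{N_l}\,\mathbb E\big[(\sin X_2^l-\sin X_2^{l-1})^2\big].
$$
Given $(L,B^1)$, the second coordinates $X_2^l,X_2^{l-1}$ are jointly centred Gaussian. Both have variance $L_1$, and their covariance is
$$
\varrho=L_1-\sum_kh_{2k}\{1-\cos(B^1_{\tau_{2k-1}}-B^1_{\tau_{2k-2}})\}.
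$$
The conditional mean of $(\sin X_2^l-\sin X_2^{l-1})^2$ is therefore
$$
2e^{-L_1}(\sinh L_1-\sinh\varrho)\ge2e^{-L_1}(L_1-\varrho).
$$
Averaging over $B^1$ gives at least $e^{-2L_1}\sum h_{2k-1}h_{2k}$. Apply (A.3).

(iii) Take $\sigma=0$, $a(x)=(1,\arctan x_1,0,\dots,0)$ and $f(x)=\frac14\arctan x_2$. The flow is explicit and (A1–2) hold. The second Euler coordinate is a left Riemann sum of $\arctan$ on $[0,L_1]$, so
$$
f(X_1)-f(X^l)\ge c(1+L_1^2)^{-2}\sum_kh_k^2\ge ce^{-2L_1}\sum_kh_k^2 .
$$
This has positive mean for $l=0$. For $l\ge1$ use (A.3). Then apply (A.4). ∎

### A.2 Proof of Theorem 4.3

Fix $\theta$ and drop it from the notation. Let $P_v$ and $\mathcal L$ be the semigroup and generator of the ordinary SDE. A *word* is a composition of letters, each of which is some $P_v$, a first-order partial derivative, or multiplication by an entry of $a$ or $\sigma$. Its *duration* is the sum of the times $v$ in it.

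**Lemma A.3.** *A word $\mathcal W$ with at most $m$ letters and duration $v$ satisfies $\|\mathcal WG\|_0\le\{Cm(1+v)\}^{Cm}$.*

*Proof.* Assign consecutive subintervals of $[0,v]$ to the semigroup letters, from left to right. Apply the letters from the right. Suppose $e$ letters have been applied and the current time is $u$. We claim that the result is a sum of at most $(Cm)^e$ expectations of products of at most $e+1$ factors. Each factor has one of the forms
$$
(\partial^\beta g)(\Xi_{u,u'}(x))\qquad\text{or}\qquad(\partial^\beta\Xi^{j}_{u',u''})(\Xi_{u,u'}(x)),\qquad u\le u'\le u''.
$$
Here $g$ is $G$ or an entry of $a$ or $\sigma$, and $|\beta|\ge1$ in the second form. The orders $|\beta|$ in each product sum to at most $2e$.

A semigroup letter preserves this form, by the flow property. A multiplication adds one factor. A derivative raises the order of one factor and adds a first derivative of the flow, in at most $d(e+1)$ ways. This proves the claim.

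Since $\Xi_{u',u''}$ is independent of $\Xi_{u,u'}$, Hölder's inequality with exponent $m+1$ and (A1–2) give the bound. The same moment bounds justify differentiating under the expectation. ∎

Operator identities below are always used inside words applied to $G$. By Lemma A.3, they are then identities between absolutely convergent scalar integrals.

*Proof of Theorem 4.3.* Put $M=\lceil(x+1)/\alpha\rceil$, so that $M\alpha\ge x+1\ge2$.

**Step 1: one Euler step.** Let $Q_hg(y)=\mathbb E[g(y+a(y)h+\sigma(y)B_h)]$. Let $\mathcal L_y$ be $\mathcal L$ with its coefficients frozen at $y$. Then $\partial_h^mQ_hg(y)=(Q_h\mathcal L_y^mg)(y)$, which is bounded by $C^m\|g\|_{2m}$. Denote its value at $h=0$ by $\mathcal A_mg(y)$.

Define operators $K_i$ by the formal identity
$$
\sum_{m\ge0}\mathcal A_mz^m=\Big(I-\sum_{i\ge0}K_iz^{i+1}\Big)^{-1}. \tag{A.6}
$$
Thus $K_0=\mathcal L$, and $K_i$ is a signed sum of the products $\mathcal A_{m_1}\cdots\mathcal A_{m_j}$ over compositions of $i+1$. It is therefore a combination of at most $C^{i+1}$ words of length at most $4(i+1)$, with coefficients bounded by one.

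For a tuple $\mathbf i=(i_1,\dots,i_j)$ of positive integers, put $|\mathbf i|=\sum i_r$ and
$$
S_h^{\mathbf i}=\int P_{v_0}K_{i_1}P_{v_1}\cdots K_{i_j}P_{v_j}\prod_{r=1}^j\frac{e_r^{i_r-1}}{(i_r-1)!}. \tag{A.7}
$$
The integral is over the $2j$ points that cut $[0,h]$ into consecutive intervals of lengths $v_0,e_1,v_1,\dots,e_j,v_j$. For the empty tuple, $S^\emptyset_h=P_h$.

The substitution $h^m/m!\mapsto z^{m+1}$ turns convolution of Taylor series into multiplication. It sends the formal sum $\sum_{\mathbf i}S_h^{\mathbf i}$ to $(z^{-1}-\mathcal L-\sum_{i\ge1}K_iz^i)^{-1}$. By (A.6), this is also the image of $Q_h$. Moreover $S_h^{\mathbf i}=\mathcal O(h^{|\mathbf i|+j})$. Hence, for $m\ge1$, the derivatives of order at most $m$ of
$$
\mathcal E_h^m=Q_h-\sum_{|\mathbf i|<m}S_h^{\mathbf i}
$$
vanish at $h=0$.

After rescaling (A.7) to $[0,1]$, each derivative in $h$ either acts on a power of $h$ or inserts one $\mathcal L$. Taylor's theorem and Lemma A.3 thus give
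$$
\|\mathcal E_h^m\mathcal WG\|_0\le\{CM(1+h+v)\}^{CM}h^{m+1} \tag{A.8}
$$
for $1\le m\le M$ and words $\mathcal W$ of length at most $CM$ and duration $v$.

**Step 2: a fixed clock path.** Define $U_k^{\mathbf i}$ by applying the integral (A.7) to $G$, with two changes. The interval being cut is $[\tau_k,L_1]$, and each interval of length $e_r$ must lie within a single Euler step. The semigroup property gives
$$
U_{k-1}^{\mathbf i}=\sum_{\mathbf i=(\mathbf i',\mathbf i'')}S_{h_k}^{\mathbf i'}U_k^{\mathbf i''}.
$$
Therefore $u_k=\sum_{|\mathbf i|<M}U_k^{\mathbf i}$ satisfies $u_n=G$ and
$$
Q_{h_k}u_k-u_{k-1}=\sum_{|\mathbf i|<M}\mathcal E_{h_k}^{M-|\mathbf i|}U_k^{\mathbf i}.
$$
Let $h_*=\max h_k$. The measure defining $U_k^{\mathbf i}$ has mass at most $L_1^jh_*^{|\mathbf i|}$. By (A.8), the last display is bounded by $\{CM(1+L_1)\}^{CM}h_kh_*^M$.

The $Q_h$ are contractions, and $\mathbb E[G(X^l)\mid L]=Q_{h_1}\cdots Q_{h_n}G(x_0)$. Telescoping, followed by Cauchy–Schwarz and (A.2), gives
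$$
\Big|\mathbb E[G(X^l)]-\sum_{|\mathbf i|<M}\mathbb E[U_0^{\mathbf i}(x_0)]\Big|\le(CM)^{CM}n^{-x}. \tag{A.9}
$$
There are at most $2^M$ tuples, and the empty one contributes $\mathbb E[G(X_1)]$.

**Step 3: averaging over the clock.** Fix a nonempty $\mathbf i$ with $|\mathbf i|<M$. Let $I(t)$ be $\mathbb E[U_0^{\mathbf i}(x_0)]$ with the terminal time $1$ replaced by a grid point $t>0$. Put
$$
\mathcal U(s)=\int_0^\infty P_v\,p_v(s)\,dv,\qquad\mathcal V(s)=\mathbb E[P_{L_s}].
$$
As in Lemma A.1,
$$
I(t)=\int\mathcal U(s_1)K_{i_1}\mathcal U(s_2-t_1)\cdots K_{i_j}\mathcal V(t-t_j)G(x_0)\prod_r\omega_{i_r\alpha}(t_r-s_r)1_{\{s_r\sim t_r\}},
$$
integrated over $0<s_1<t_1<\dots<t_j<t$. The Laplace transforms of $\mathcal U$ and $\mathcal V$ are $\mathcal R(\zeta)=\int_0^\infty e^{-v\zeta^\alpha}P_v\,dv$ and $\zeta^{\alpha-1}\mathcal R(\zeta)$.

For a kernel $g$ on $(0,\infty)$ and $\operatorname{Re}\zeta>0$, define
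$$
g^\#(\xi)=\frac1n\sum_{m\in\mathbb Z,\ m+\xi>0}e^{-\zeta(m+\xi)/n}g\Big(\frac{m+\xi}n\Big).
$$
This function has period one. Its $m$th Fourier coefficient is the Laplace transform of $g$ at $\zeta_m=\zeta+2\pi\mathrm inm$.

Let $\mathcal F(\zeta)=n^{-1}\sum_te^{-\zeta t}I(t)$, summed over positive grid points. Summing over the cells that contain the pairs $(s_r,t_r)$ gives
$$
\mathcal F(\zeta)=n^{-|\mathbf i|\alpha}\int\mathcal U^\#(\xi_1)K_{i_1}\mathcal U^\#(\xi_2-\xi_1')\cdots K_{i_j}\mathcal V^\#(-\xi_j')G(x_0)\prod_re^{-\zeta(\xi_r'-\xi_r)/n}\omega_{i_r\alpha}(\xi_r'-\xi_r), \tag{A.10}
$$
where each pair ranges over $0<\xi_r<\xi_r'<1$.

Let $Z_\beta(\lambda,\cdot)$ be the periodic function with mean zero and Fourier coefficients $(\lambda+2\pi\mathrm im)^{-\beta}$ for $m\ne0$. Integration by parts gives $\mathcal R=\sum_{b<M}\zeta^{-(b+1)\alpha}\mathcal L^b+\zeta^{-M\alpha}\mathcal L^M\mathcal R$. Using this in the nonzero Fourier modes, we obtain for almost every $\xi$
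$$
\begin{aligned}
\mathcal U^\#(\xi)&=\mathcal R(\zeta)+\sum_{b=0}^{M-1}\frac{Z_{(b+1)\alpha}(\zeta/n,\xi)}{n^{(b+1)\alpha}}\mathcal L^b+\sum_{m\ne0}e^{2\pi\mathrm im\xi}\zeta_m^{-M\alpha}\mathcal L^M\mathcal R(\zeta_m),\\
\mathcal V^\#(\xi)&=\zeta^{\alpha-1}\mathcal R(\zeta)+\sum_{b=0}^{M-1}\frac{Z_{b\alpha+1}(\zeta/n,\xi)}{n^{b\alpha+1}}\mathcal L^b+\sum_{m\ne0}e^{2\pi\mathrm im\xi}\zeta_m^{\alpha-1-M\alpha}\mathcal L^M\mathcal R(\zeta_m).
\end{aligned}\tag{A.11}
$$

For $|\lambda|\le5$, the functions $Z_\beta$ that occur here are holomorphic in $\lambda$ and have $L^1$ norm at most $C$. Those with $\beta\ge1$ are also bounded by $C$. For $\beta\ge2$ this follows from $|\lambda+2\pi\mathrm im|\ge|m|$. For the finitely many smaller $\beta$, the difference $Z_\beta(\lambda,\cdot)-Z_\beta(0,\cdot)$ has Fourier coefficients $\mathcal O(|m|^{-1-\beta})$. The Weyl kernel $Z_\beta(0,\cdot)$ is integrable for $\beta>0$ and bounded for $\beta\ge1$ [15, Chapter XII, §8].

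**Step 4: inversion.** Fix $\vartheta\in(\pi/2,2\pi/3)$ with $\alpha\vartheta<\pi/2$, and consider the region
$$
\{|\zeta|\ge1,\ |\arg\zeta|\le\vartheta,\ \operatorname{Re}\zeta\le1,\ |\operatorname{Im}\zeta|\le\pi n\}.
$$
In it, $|\zeta|\le4n$, $|\zeta_m|\ge n|m|$ and $\operatorname{Re}\zeta_m^\alpha\ge\cos(\alpha\vartheta)>0$ for all $m$. Hence (A.10–11) continue $\mathcal F$ holomorphically to a neighbourhood of the region.

Fourier inversion expresses $I(1)$ as the integral of $e^\zeta\mathcal F(\zeta)/(2\pi\mathrm i)$ along the right edge. The $2\pi\mathrm in$-periodicity of this integrand persists on the horizontal edges by analytic continuation, so their contributions cancel. Thus
$$
I(1)=\frac1{2\pi\mathrm i}\int_{\mathcal H_n}e^\zeta\mathcal F(\zeta)\,d\zeta .
$$
Here $\mathcal H$ consists of the rays $\arg\zeta=\pm\vartheta$, $|\zeta|\ge1$, joined by the unit arc through $1$, and $\mathcal H_n$ is its part with $|\operatorname{Im}\zeta|\le\pi n$.

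Insert (A.11) into (A.10), treating each series over $m$ as one term. This gives at most $(M+2)^M$ products. Let $b\le M^2$ be the total power of $\mathcal L$ that a product takes from (A.11). By Lemma A.3, its words contribute at most $(CM)^{C(M+b)}$ after integration in the resolvent variables. Its $\xi$-integrals, taken from right to left, contribute at most $C^M$. Each power of $\mathcal L$ comes with a factor $n^{-\alpha}$.

Suppose $n\ge n_0=(C_0M)^{C_0}$, with $C_0$ large. Then the products with $b\ge M$ contribute at most $(CM)^{CM}n^{-M\alpha}$ in total. They include every product that contains a series over $m$.

Each remaining product has the form $n^{-\gamma}\Psi_1(\zeta)\Psi_2(\zeta/n)$, where $\gamma\in\mathsf S$ and neither function depends on $n$. We have $|\Psi_1|\le(CM)^{CM}$ on $\mathcal H$. The function $\Psi_2$ is holomorphic and bounded by $C^M$ on $|\lambda|\le5$.

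Replace $\Psi_2$ by its Taylor polynomial of degree $M-1$, and then replace $\mathcal H_n$ by $\mathcal H$. Each replacement costs at most $(CM)^{CM}n^{-M}$, because $\int_{\mathcal H}|e^\zeta||\zeta|^{2M}|d\zeta|\le(CM)^{CM}$ and $|\zeta|\ge n$ on $\mathcal H\setminus\mathcal H_n$. Only powers $n^{-\gamma-k}$ remain, and their exponents lie in $\mathsf S$.

Together with (A.9), this proves both bounds of the theorem with $\mathbb E[G(X^l)]-\mathbb E[G(X_1)]$ in place of $\pi^l(\varphi)-\pi(\varphi)$, for $n\ge n_0$. For $n<n_0$ they follow after increasing $C$, since $G$ is bounded and $1\le(n_0/n)^x$.

**Step 5: the ratio.** Coefficients of an asymptotic expansion are unique, so they do not depend on $x$ and are measurable in $\theta$. Integrating over the prior gives expansions of the numerator and denominator of $\pi^l(\varphi)$. Using the coefficient bound at order $\gamma+1$ shows that their coefficients satisfy $|c_\gamma|\le(Cx)^{C\gamma}$ for $\gamma<x$.

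Choose $n_1=(C_1x)^{C_1}$ so that $\sum_{\gamma<x}|c_\gamma|n_1^{-\gamma}\le1/(2A)$ for both expansions. The set $\mathsf S$ is closed under addition. So for $n\ge n_1$, a geometric series writes the ratio of the truncated expansions as $\pi(\varphi)+\sum_{\gamma\in\mathsf S}c_\gamma'n^{-\gamma}$, with $\sum|c'_\gamma|n_1^{-\gamma}\le C$.

The terms with $\gamma\ge x$ sum to at most $C(n_1/n)^x$. The true and truncated denominators are at least $1/(2A)$, so truncation changes the ratio by at most $(Cx)^{Cx}n^{-x}$. The case $n<n_1$ again follows by increasing $C$. ∎

### A.3 The Upper Bounds and Proof of Theorem 4.2

Put $w_l=W_l-W_{l+1}$, with $W_{\bar l+1}=0$, and define
$$
w(z)=\sum_lw_lz^l,\qquad R=2^{(1-\alpha)/2}.
$$
Then $w(1)=1$ and $\sum W_lY_l=\sum w_l\pi^l(\varphi)$. For any polynomial $g$, let $g^+$ be the polynomial whose coefficients are the absolute values of those of $g$.

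Suppose that $|W_l|\le C$, that $2^{\alpha\bar l}\le C\epsilon^{-2}$, and that $|\sum w_l\pi^l(\varphi)-\pi(\varphi)|\le\epsilon/2$ on $\mathcal M$. Take $N_l=1+\lceil C_2\epsilon^{-2}2^{-\alpha l}R^{\bar l-l}\rceil$ with $C_2$ large. Lemma A.2(i) and Minkowski's inequality give an MSE of at most $\epsilon^2$, at
$$
\mathrm{Cost}\le C\epsilon^{-2}2^{(1-\alpha)\bar l}. \tag{A.12}
$$

Conversely, suppose an estimator has worst-case MSE at most $\epsilon^2$. Lemma A.2(ii) and then Cauchy–Schwarz give
$$
\sum_l\frac{W_l^22^{-\alpha l}}{N_l}\le C\epsilon^2,\qquad w^+(R)\le2\sum_l|W_l|R^l\le C(\epsilon^2\,\mathrm{Cost})^{1/2}. \tag{A.13}
$$

*Proof of Theorem 4.2.* By Theorem 4.3 with $x=1$, the bias at level $\bar l$ is at most $C2^{-\alpha\bar l}$. Choosing $2^{\alpha\bar l}$ of order $1/\epsilon$ in (A.12) proves the upper bound.

For the lower bound, (A.13) gives $N_l\ge c\epsilon^{-2}2^{-\alpha l}$ for all $l\le\bar l$. Suppose $2^{\alpha\bar l}\le1/\epsilon$. Then Lemma A.2(i) gives $|\pi^{\bar l}(\varphi)-\pi(\varphi)|\le\epsilon+\sum C/N_l\le C\epsilon$ on $\mathcal M$, and Lemma A.2(iii) gives $2^{\alpha\bar l}\ge c/\epsilon$. The last inequality therefore holds in every case, and
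$$
\mathrm{Cost}\ge N_{\bar l}2^{\bar l}\ge c\epsilon^{-2}2^{(1-\alpha)\bar l}\ge c\epsilon^{-1-1/\alpha}.\qquad∎
$$

List the distinct elements of $\mathsf S$ as $\gamma_1<\gamma_2<\cdots$, and put $J(y)=\max\{J:\gamma_1+\dots+\gamma_J\le y\}$. If $\alpha=p/q$, then $\mathsf S$ contains all but finitely many positive multiples of $1/q$, so $\gamma_j\sim j/q$. If $\alpha$ is irrational, the number of elements below $x$ is $x^2/(2\alpha)+\mathcal O(x)$, so $\gamma_j\sim(2\alpha j)^{1/2}$. Hence
$$
J(y)\sim(2qy)^{1/2}\qquad\text{or}\qquad J(y)\sim\Big(\frac{9y^2}{8\alpha}\Big)^{1/3}, \tag{A.14}
$$
respectively. In both cases $J(y)=\mathcal O(y^{2/3})$, $\gamma_{J(y)+1}=\mathcal O(y^{1/2})$ and $\prod_j(1-2^{-\gamma_j})>0$.

*Proof of the upper bounds in Theorem 4.1.* Take $\bar l=J=J(\Lambda+\Lambda^{3/4})$ and
$$
w(z)=\prod_{j\le J}\frac{z-2^{-\gamma_j}}{1-2^{-\gamma_j}}.
$$
Then $|W_l|\le w^+(1)\le C$. Apply Theorem 4.3 with $x=\gamma_{J+1}$. All terms of the expansion cancel, and the remaining bias is at most
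$$
(Cx)^{Cx}w^+(2^{-x})\le C(Cx)^{Cx}\,2^{J-\gamma_1-\dots-\gamma_J}\le2^{-\Lambda-\Lambda^{3/4}+\mathcal O(\Lambda^{2/3})}.
$$
This is below $\epsilon/2$ for small $\epsilon$. Now use (A.12) and (A.14). ∎

### A.4 Proof of the Lower Bounds in Theorem 4.1

We need three lemmas. The first shows that accurate weights nearly annihilate the moments (A.1). The second combines these moments to isolate one power $n^{-\gamma}$, with small relative error at every level. Together they force approximate zeros of $w$ at the points $2^{-\gamma}$. The third shows that each such zero multiplies $w^+(R)$ by $R$. Throughout, $\epsilon$ is sufficiently small.

**Lemma A.4.** *Suppose $w^+(1)\le1/\epsilon$ and $|\sum w_l\pi^l(\varphi)-\pi(\varphi)|\le\Lambda\epsilon$ on $\mathcal M$. Then, for $r+i+r'\le\Lambda$,*
$$
\Big|\sum_lw_l\,\mathbb E[V_{2^l}(r,i,r')]\Big|\le\epsilon\Lambda^{C(r+i+r')}.
$$

*Proof.* Fix a Gevrey function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. For integers $b,b'\ge0$ and $\mu,\kappa\in[-\frac1{10},\frac1{10}]$, take $\sigma=0$ and
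$$
\begin{aligned}
a(x)&=\Lambda^{-1}\big(1,\ \{\mu+\kappa(x_1/3)^b\}(3+x_2)\chi(x_1)\chi(x_2),\ 0,\dots,0\big),\\
f(x)&=\tfrac13(x_1/3)^{b'}\log(1+x_2/3)\chi(x_1)\chi(x_2).
\end{aligned}
$$
Cauchy's estimates give (A1) uniformly in all parameters.

The field $\Lambda a$ crosses the slab $|x_1|\le2$ at unit speed and is constant outside it. Locally, each of its flow maps is therefore a flow map of duration at most six, composed with translations. Over a bounded duration, the variational equations express an $m$th derivative of the flow as a sum of at most $(Cm)^{m}$ terms, each bounded by $(Cm)^{Cm}$. So (A2) also holds uniformly.

On $\{L_1\le\Lambda\}$, the exact and Euler paths satisfy $0\le x_1\le1$ and $0.8\le1+x_2/3\le e^{0.2}$. The cutoffs are inactive there, and
$$
f(X^l)=\frac13\Big(\frac{L_1}{3\Lambda}\Big)^{b'}\sum_k\log\Big(1+\Big\{\mu+\kappa\Big(\frac{\tau_{k-1}}{3\Lambda}\Big)^b\Big\}\frac{h_k}\Lambda\Big). \tag{A.15}
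$$
On the same event, $f(X_1)$ is linear in $(\mu,\kappa)$. Put
$$
\Psi(\mu,\kappa)=\mathbb E\Big[\Big\{\sum_lw_lf(X^l)-f(X_1)\Big\}1_{\{L_1\le\Lambda\}}\Big].
$$
By (A.4) and $\mathbb P(L_1>\Lambda)\le C\epsilon^2$, we have $|\Psi|\le C\Lambda\epsilon$ on the real parameter square. Formula (A.15) extends $\Psi$ holomorphically to $|\mu|,|\kappa|\le2/5$, where $|\Psi|\le C/\epsilon$.

Truncate the Taylor series of $\Psi$ at degree $\lceil\Lambda\rceil$ in each variable. On the real square the error is at most $C\epsilon^{-1}4^{-\Lambda}=C\epsilon$. Markov's inequality states that $\|g'\|_\infty\le m^2\|g\|_\infty$ for a polynomial $g$ of degree $m$ on $[-1,1]$. Rescaling and applying it $j$ times bounds the coefficient of $\kappa\mu^{j-1}$ in $\Psi$ by $\epsilon\Lambda^{Cj}$.

For $j\ge2$, the term $f(X_1)$ does not contribute to this coefficient. Reading it off from (A.15) gives
$$
\Big|\sum_lw_l\,\mathbb E\Big[L_1^{b'}\sum_k\tau_{k-1}^bh_k^j\,1_{\{L_1\le\Lambda\}}\Big]\Big|\le\epsilon\Lambda^{C(b+b'+j)}.
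$$
If $p=b+b'+j\le\Lambda$, the indicator can be removed, because $\mathbb E[L_1^p1_{\{L_1>\Lambda\}}]\le Cp!\,\epsilon^2$.

Finally, substitute $v=\tau_{k-1}+h_ku$ and $v'=\tau_{k-1}+h_ku'$ in $V_n(r,i,r')$. This expresses it as a combination of the sums $L_1^{b'}\sum_k\tau_{k-1}^bh_k^j$ with $j\ge2$ and $b+b'+j=r+i+r'$. The coefficients do not depend on $n$, and their absolute sum is at most $3^{r+r'}$. ∎

Put $r_*=\lfloor\Lambda^{9/10}\rfloor$. For a given $i\ge1$ and a function $F$ on $[0,1]^2$, write
$$
\mathcal T_n(F)=\iint_{s\sim t}(t-s)^{i\alpha-1}F(s,t)\,ds\,dt .
$$

**Lemma A.5.** *Let $\gamma=i\alpha+k\in\mathsf S$ satisfy $\gamma\le\Lambda^{3/5}$. There is a function*
$$
F(s,t)=\sum_{1\le r,r'\le r_*}f_{rr'}\,s^{r\alpha-1}(1-t)^{r'\alpha},\qquad\sum|f_{rr'}|\le C^{r_*}, \tag{A.16}
$$
*such that $|\mathcal T_n(F)-n^{-\gamma}|\le e^{-c\Lambda^{3/4}}n^{-\gamma}$ for every $n=2^l$, $l\ge0$.*

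*Proof.* **Step 1: an exact smooth kernel.** Fix nonzero, nonnegative functions $\chi_0,\dots,\chi_4$ of Gevrey order $6/5$, meaning that their $p$th derivatives are bounded by $C^{p+1}p!^{6/5}$. Choose them as follows.

- $\chi_0$ is supported in $[\frac18,\frac12]$ and $\sum_{j\in\mathbb Z}\chi_0(s+j/4)=4$. It is obtained by mollifying $4\cdot1_{[3/16,7/16]}$.
- $\chi_1,\chi_2,\chi_3$ have compact supports inside $(0,\frac14)$, $(\frac14,\frac12)$ and $(\frac12,\frac34)$, respectively.
- $\chi_4$ equals one on $[0,\frac34]$ and vanishes near $1$.

Put $F_m(s,t)=(t-s)^m\chi_0(s)\chi_4(t)$. Integrating a function of period $1/4$ against $\chi_0$ gives its mean. So for dyadic $n\ge4$,
$$
\mathcal T_n(F_k)=\int\chi_0(s)\frac{(\lceil ns\rceil/n-s)^\gamma}{\gamma}\,ds=\frac{n^{-\gamma}}{\gamma(\gamma+1)} .
$$
The function $\chi_1(s)\chi_2(t)$ contributes to $\mathcal T_n$ only for $n=1,2$, and $\chi_2(s)\chi_3(t)$ only for $n=1$. These contributions lie in $[C^{-i},C]$. Add suitable multiples of the two functions, with coefficients at most $C^{1+\gamma}$, to $\gamma(\gamma+1)F_k$. This yields $F_*$ with
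$$
\mathcal T_n(F_*)=n^{-\gamma}\qquad\text{for every dyadic }n\ge1 .
$$

**Step 2: approximation.** Put $r_0=\lceil(k+2)/\alpha\rceil$. Let $g(s)$ be $s^m\chi_j(s)$, with $m\le k$ and $j\le2$, and write $g(s)=s^{r_0\alpha-1}\tilde g(s^\alpha)$. Since $g$ vanishes on a fixed neighbourhood of zero, $\|\tilde g\|_{C^p[0,1]}\le C^{k+p+1}p!^{6/5}$ for every $p$. Integrating by parts in the Fourier coefficients of $\tilde g((1+\cos u)/2)$ shows that the Chebyshev coefficient of $\tilde g$ of degree $p$ is at most $C^{k+1}e^{-cp^{5/6}}$.

The Chebyshev polynomial of degree $p\ge1$ on $[0,1]$ has $C^k$ norm at most $(2p^2)^k$. The absolute sum of its coefficients is at most $6^p$. Since $k\le\Lambda^{3/5}$, truncation at degree $\lfloor r_*/2\rfloor$ leaves a $C^k$ error of at most $e^{-c\Lambda^{3/4}}$.

For $j\le k$ and any $e\in C^k[0,1]$, we have
$$
\partial_s^j\{s^{r_0\alpha-1}e(s^\alpha)\}=s^{r_0\alpha-1-j}\Big[\prod_{m=0}^{j-1}(r_0\alpha-1-m+\alpha u\partial_u)e\Big](s^\alpha),
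$$
where $u$ is the argument of $e$. Returning to the variable $s$ thus multiplies the error by at most $\{C(k+1)\}^k=e^{o(\Lambda^{3/4})}$. The same argument applies to $t^m\chi_j(t)$, $j\ge2$, in the variable $1-t$ and with prefactor $(1-t)^{r_0\alpha}$.

Expand $(t-s)^m$ binomially and approximate each factor. This gives approximations $\tilde F_*,\tilde F_0,\dots,\tilde F_{k-1}$ of the form (A.16), with $r,r'\ge r_0$. Their errors in $C^k([0,1]^2)$ are at most $\eta=e^{-c\Lambda^{3/4}}$. All these functions, and the functions they approximate, have $C^k$ norm at most $e^{o(\Lambda^{3/4})}$. Their derivatives of order at most $k$ vanish on $\{s=0\}$ and on $\{t=1\}$.

**Step 3: from absolute to relative error.** Let $H\in C^k([0,1]^2)$ have this vanishing property, and put $\bar H(u)=\int_0^{1-u}H(s,s+u)\,ds$. With $\{\cdot\}$ denoting the fractional part,
$$
\mathcal T_n(H)=\int_0^{1/n}u^{i\alpha-1}\int_0^{1-u}H(s,s+u)\,1_{\{ns\}<1-nu}\,ds\,du .
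$$
As a function of $s$, the indicator minus its mean has a $k$th periodic antiderivative bounded by $n^{-k}$. After $k$ integrations by parts, the inner integral is at most $|\bar H(u)|+2^kn^{-k}\|H\|_{C^k}$ in absolute value. Also $|\bar H^{(m)}|\le\|H\|_{C^k}$ for $m\le k$. Therefore
$$
\bar H^{(m)}(0)=0\ \text{ for all }m<k\quad\Longrightarrow\quad|\mathcal T_n(H)|\le\alpha^{-1}2^{k+1}\|H\|_{C^k}\,n^{-\gamma}. \tag{A.17}
$$

Now $\bar F_m(u)=u^m$ for $u\le1/4$. So the $k\times k$ matrix formed by the first $k$ Taylor coefficients of the functions $\overline{\tilde F_m}$, $m<k$, differs from the identity by at most $\eta$ in each entry. Since $k\eta\le1/2$, there are numbers $|b_m|\le2\eta$ for which
$$
H=\tilde F_*-F_*-\sum_{m<k}b_m\tilde F_m
$$
satisfies the condition in (A.17). Moreover $\|H\|_{C^k}\le\eta e^{o(\Lambda^{3/4})}$. The function $F=F_*+H$ has the required form and accuracy. ∎

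**Lemma A.6.** *Take $J\ge1$ elements of $\mathsf S$ at mutual distance at least $\delta\in(0,1]$, and let $z_1,\dots,z_J$ be the corresponding numbers $2^{-\gamma}$. Let $w$ be a polynomial with $w(1)=1$. Suppose that, for some $\eta\le\frac18(\delta/16)^J$,*
$$
|w(z_j)|\le\eta\,\{z_1\cdots z_J+w^+(z_j)\}\qquad(1\le j\le J).
$$
*Then $w^+(R)\ge cR^J$.*

*Proof.* Write $w=\Pi H+I$, where $\Pi(z)=\prod_j(z-z_j)$ and $\deg I<J$. Put
$$
\beta(r)=\prod_j\max(r,z_j),\qquad\Upsilon=1+\sup_{0\le r\le1}\frac{w^+(r)}{\beta(r)}<\infty .
$$
The hypothesis gives $|w(z_j)|\le\eta\Upsilon\beta(z_j)$. For $m\ne j$ we have $|z_j-z_m|\ge(\delta/2)\max(z_j,z_m)$, so $|\Pi'(z_j)|\ge(\delta/2)^J\beta(z_j)/z_j$. Lagrange's formula now yields
$$
I^+(r)\le\sum_j\frac{|w(z_j)|}{|\Pi'(z_j)|}\prod_{m\ne j}(r+z_m)\le J(4/\delta)^J\eta\Upsilon\beta(r)\le2^{-J-3}\Upsilon\beta(r).
$$

Suppose $H^+(1)<1/2$. Since $\Pi^+\le2^J\beta$, we get $\Upsilon\le1+2^{J-1}+\Upsilon/2$, and hence $\Upsilon\le2^{J+1}$. Then $|I(1)|\le1/4$ and $|\Pi(1)H(1)|<1/2$, which contradicts $w(1)=1$. Thus $H^+(1)\ge1/2$.

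Because $I/\Pi=\mathcal O(1/z)$ at infinity, the $m$th coefficient of $H$ equals
$$
\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{w(z)}{\Pi(z)z^{m+1}}\,dz .
$$
On this circle $|\Pi|\ge R^J\prod_{\gamma\in\mathsf S}(1-2^{-\gamma})=cR^J$. Summing over $m$ gives $H^+(1)\le Cw^+(R)R^{-J}$. ∎

*Proof of the lower bounds in Theorem 4.1.* Take an estimator with worst-case MSE at most $\epsilon^2$. We may assume $\mathrm{Cost}\le\epsilon^{-3}$, since otherwise there is nothing to prove. Then $\bar l\le3\Lambda$, and (A.13) gives $w^+(1)\le1/\epsilon$. By Lemma A.2(i), (A.13) and Cauchy–Schwarz, every model in $\mathcal M$ satisfies
$$
\Big|\sum_lw_l\pi^l(\varphi)-\pi(\varphi)\Big|\le\epsilon+C\sum_l|W_l|\Big(\frac{2^{-\alpha l}}{N_l}\Big)^{1/2}\le C\Lambda^{1/2}\epsilon\le\Lambda\epsilon .
$$
Lemma A.4 therefore applies.

Let $\gamma=i\alpha+k\le\Lambda^{3/5}$, and take $F$ from Lemma A.5. By (A.1),
$$
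\mathcal T_n(F)=\sum_{r,r'}f_{rr'}\,\Gamma(r\alpha)\Gamma(i\alpha)\Gamma(r'\alpha+1)\,\mathbb E[V_n(r,i,r')].
$$
Here $r+i+r'\le3r_*\le\Lambda$, and the Gamma factors are at most $\Lambda^{Cr_*}$. Multiply by $w_l$ and sum over $l$. Lemmas A.4 and A.5 give
$$
|w(2^{-\gamma})|\le\epsilon\Lambda^{Cr_*}+\eta\,w^+(2^{-\gamma}),\qquad\eta=e^{-c\Lambda^{3/4}}. \tag{A.18}
$$

For parts 1 and 2, use the first $J=J(\Lambda-\Lambda^{19/20})$ elements of $\mathsf S$. They are $\mathcal O(\Lambda^{1/2})$, so (A.18) applies to each of them. Since $r_*\log\Lambda=o(\Lambda^{19/20})$, we have
$$
\epsilon\Lambda^{Cr_*}\le\eta\,2^{-\gamma_1-\dots-\gamma_J}.
$$
The elements are separated by at least $1/q$ in the rational case, and by at least $\Lambda^{-C}$ in the non-Liouville case. As $J=\mathcal O(\Lambda^{2/3})$, the condition $\eta\le\frac18(\delta/16)^J$ holds for small $\epsilon$. Lemma A.6 and (A.13) give
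$$
\epsilon^2\,\mathrm{Cost}\ge c\,w^+(R)^2\ge c\,2^{(1-\alpha)J}.
$$
Parts 1 and 2 now follow from (A.14).

For part 3, use instead the elements $\alpha,2\alpha,\dots,J\alpha$, where $J$ is the largest integer with $\alpha J(J+1)/2\le\Lambda-\Lambda^{19/20}$. The same argument applies with $\delta=\alpha$, and $J\sim(2\Lambda/\alpha)^{1/2}$. ∎
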